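# Alphabet SOUP with an Inexact Inner Loop: Guarantees and a Sharp Black-Box Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alphabet SOUP algorithm of Gould, Amat and Koller minimizes an energy by repeatedly solving $K$ subproblems over reduced label sets. For nonnegative potentials and disjoint covering moves, its local optima are within a factor $\lambda r$ of optimal, provided that potentials vanish only inside a single move. Here $r$ is the largest clique size and $\lambda$ measures the spread of the potentials. The guarantee requires exact solutions to the subproblems, which are NP-hard in general.

We remove this requirement, under the same assumptions on the potentials and moves. Given any $\beta$-approximate inner solver, a search that also applies the moves to adaptively chosen clusters achieves the factor $O(\beta\lambda\log n)$ on $n$ variables, regardless of $r$ and $K$. For $\beta<K/(K-1)$ it also achieves a factor independent of $n$, which equals $\lambda\min(r,K)$ at $\beta=1$. This threshold is sharp for methods that discover labels only through the solver. For every $\beta>K/(K-1)$, there are pairwise energies with constant $\lambda$ and very large domains on which every such method making polynomially many calls loses a factor $(\log_2 n)^{1/8}$.

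## 1. Introduction

Labeling problems in computer vision are commonly posed as maximum a posteriori (MAP) inference in a random field. When the label space is too large to handle at once, a standard approach is to improve the current assignment by solving a sequence of smaller problems. The best known example is α-expansion [5]. Gould, Amat and Koller [13] extended it to *γ-expansion*, in which each variable may keep its value or take one from a prescribed subset. Their method, Alphabet SOUP, allows higher-order potentials and leaves the choice of inner solver to the user.

Their main theorem [13, Theorem 3.2] bounds the energy of a local optimum by $\lambda r$ times the minimum. It has two limitations. The factor grows linearly with the clique size $r$. More seriously, the inner solver must be exact, whereas the experiments in [13] use belief propagation or α-expansion for this step. Exactness matters: with $K$ moves, a solver whose relative error is only $1/(K-1)$ can stop the search at an arbitrarily poor assignment (Section 4).

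This paper studies what can be guaranteed when the inner solver is only $\beta$-approximate. We keep the assumptions of [13] on the potentials and take the covering moves to be disjoint. Section 4 shows that the theorem of [13] itself can fail when moves overlap.

We make three contributions. First, we give a search procedure with factor
$$26\,\beta\lambda\lceil\ln(n+1)\rceil\qquad\text{for every }\beta\ge1 .$$
It calls the solver only on ordinary γ-expansion problems over subsets of the variables. Even for an exact solver, this improves on $\lambda\min(r,K)$ once $r$ and $K$ exceed a constant multiple of $\log n$.

Second, we remove the dependence on $n$ in three cases: when $\beta<K/(K-1)$, when the model is pairwise on a graph excluding a fixed minor, and when the solver's guarantee does not inflate unary costs.

Last, we prove that for every $\beta>K/(K-1)$, and a suitable constant $\lambda$, a power of $\log n$ is unavoidable. This holds for all methods that make polynomially many solver calls and discover labels only through those calls. In that model, constant factors therefore end precisely at $\beta=K/(K-1)$, with only the boundary value left undecided.

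## 2. Background and Related Work

Let $V=\{1,\dots,n\}$ index variables $X_i$ with finite domains. We minimize
$$E(\boldsymbol x)=\sum_c\theta_c(\boldsymbol x_c),$$
where the sum is over $m$ cliques $c\subseteq V$ of size at most $r$, including singletons, and $0\le\theta_c<\infty$. Write $E^\star$ for the minimum and $w_c=\max\theta_c$ for the *weight* of $c$. Cliques of weight zero are discarded.

A move $\gamma_k$ specifies subsets $A_i^k\subseteq\mathrm{dom}(X_i)$, possibly empty. A *$\gamma_k$-expansion* of $\boldsymbol x$ is an assignment $\boldsymbol y$ with $y_i\in A_i^k\cup\{x_i\}$ for all $i$. Moves $\gamma_1,\dots,\gamma_K$, with $K\ge2$, are *covering* if the sets $A_i^1,\dots,A_i^K$ cover $\mathrm{dom}(X_i)$ for each $i$. They are *disjoint* if these sets are pairwise disjoint for each $i$.

Gould et al. assume that $\theta_c(\boldsymbol x_c)=0$ only if one move contains all the values in $\boldsymbol x_c$. Their $\lambda$ is the largest ratio between the maximum and the smallest nonzero value of a non-singleton potential. Their factor $\lambda r$ generalizes the factor $2\lambda$ of Boykov et al. [5]. Dokania and Kumar [7] state it in the form $\lambda\min(r,K)$ for α-expansion on $P^n$ Potts models.

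Other algorithms obtain bounds of a similar kind by working directly with the potentials. These include the primal-dual method of Fix et al. [9] and the LP rounding of Kleinberg and Tardos [16]. Chekuri and Ene [6] extend the latter to hypergraphs. They also give an $O(\log n)$ approximation for labeling with a symmetric submodular cut cost, which charges a clique once for every part that splits it.

Approximate inner solvers have been analyzed in particular settings. The hierarchical methods of [7, 17] use α-expansion inside a larger search, and rely on the fact that its guarantee leaves the unary terms unscaled. Partitioning a model and solving the pieces separately is studied in [4, 14], for maximizing the log-probability on restricted graph families. We know of no earlier bound for γ-expansion that holds with an arbitrary $\beta$-approximate solver.

Our tools come from graph partitioning. The clustering step combines region growing [12, 18] with multiplicative weights [11], in the manner of Räcke [21]. It is a relative of expander decomposition; see [1] for recent work. The lower bound uses the short code graph of Barak et al. [2] and a variant of the rounding in [16]. Mestre [19] proves a black-box limitation of a different kind for Lagrangian relaxation.

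## 3. Clustered Expansion Search

An inexact solver can hide any improvement that is small compared with the energy of the problem it is given. A single move may be able to repair only a $1/K$ fraction of the current energy. We therefore look for regions of the model in which one move can repair most of the local energy.

### 3.1. Moves on Clusters

For $U\subseteq V$, let $E_U=\sum_{c\subseteq U}\theta_c$. A *$\beta$-approximate solver* takes $(U,k,\boldsymbol x)$ and returns a $\gamma_k$-expansion of $\boldsymbol x_U$ whose value of $E_U$ is at most $\beta$ times the least possible. For $U=V$ this is the inner problem of [13].

A *clustering* is a partition of $V$ with a chosen center in each part. Write $z(i)$ for the center of the part containing $i$. The *cut weight* of a clustering is the total weight of the cliques not contained in one part.

For a map $\sigma:V\to\{1,\dots,K\}$, let
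$$B(\sigma)=\sum_{c:\,|\sigma(c)|>1}w_c .$$
We think of $\sigma_i$ as the unknown move that contains the optimal value of $X_i$. Put $L=\lceil\ln(n+1)\rceil$.

**Lemma 3.1.** *Given numbers $\pi_i\ge0$ with sum $P>0$, one can compute, in deterministic polynomial time, $O(m\log 2m)$ clusterings, each of cut weight at most $P/2$, with the following property. For every $\sigma$, at least one of them satisfies*
$$\sum_{i:\ \sigma_i\ne\sigma_{z(i)}}\pi_i\ \le\ 12L\,B(\sigma).$$

### 3.2. Using Moves on Clusters

Assign each clique to one of its variables. At the current assignment $\boldsymbol x$, the *charge* $\pi_i$ is the sum of $\theta_c(\boldsymbol x_c)$ over the cliques assigned to $i$. Thus $\sum_i\pi_i=E(\boldsymbol x)$. If this sum is zero, we stop. Otherwise, one round of *clustered expansion search* proceeds as follows.

1. Call the solver on $(V,k,\boldsymbol x)$ for each $k$. This gives $K$ candidate assignments.
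2. Apply Lemma 3.1 to the charges. For each clustering and each of its parts $U$, call the solver on $(U,k,\boldsymbol x)$ for all $k$, and keep the answer with least $E_U$. Joining these answers gives one candidate per clustering.
3. Move to the best candidate if its energy is below $E(\boldsymbol x)$. Otherwise stop.

A round makes $O(Knm\log 2m)$ calls, none on a problem larger than an original subproblem. Each candidate in step 2 is itself a γ-expansion, whose subsets vary from cluster to cluster. The procedure is thus a way of selecting moves dynamically, a possibility raised in [13].

### 3.3. Theoretical Guarantees

We use the following condition.

**Condition C($\lambda$).** The moves are disjoint and covering, $\lambda\ge1$, and $w_c\le\lambda\,\theta_c(\boldsymbol x_c)$ whenever no single move contains all the values in $\boldsymbol x_c$.

For disjoint moves, the hypotheses of [13] imply C($\lambda$) with their value of $\lambda$. The least admissible $\lambda$ can be much smaller, since small values inside a move play no role.

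**Theorem 3.2.** *Assume C($\lambda$), and run clustered expansion search with any $\beta$-approximate solver, $\beta\ge1$. The final assignment satisfies*
$$E(\boldsymbol x)\le 26\,\beta\lambda\lceil\ln(n+1)\rceil\,E^\star. \tag{1}$$
*If $\beta<K/(K-1)$, it also satisfies*
$$E(\boldsymbol x)\le\frac{\beta\lambda\min(r,K)}{K-\beta(K-1)}\,E^\star. \tag{2}$$
*If the search starts at energy $E_0$ and is interrupted after $t$ rounds, these bounds hold with additive errors $2^{-t}E_0$ and $(\beta(K-1)/K)^tE_0$, respectively.*

All proofs are in the appendix. At $\beta=1$, bound (2) recovers the factor $\lambda\min(r,K)$ of [7, 13]. Bound (1) holds for every $\beta$ and involves neither $r$ nor $K$.

The bounds at termination use only the calls of the last round. If the solver reports lower bounds, as dual message-passing methods do, then $\beta$ may be taken to be the worst ratio certified in that round.

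The logarithm disappears on four-connected image grids and, more generally, on graphs that exclude a minor.

**Corollary 3.3.** *Assume C($\lambda$). If the model is pairwise and its graph excludes a fixed minor $H$, the clusterings can be chosen in polynomial time so that the factor in (1) is $O_H(\beta\lambda)$.*

It also disappears for solvers with a stronger guarantee. Introduce a symbol $\bot$, meaning "keep the current value". Extend $\theta_c$ to $\bar\theta_c$ by setting it to $0$ when all arguments are $\bot$, and to $w_c$ when some but not all are. The *priced problem* for $\gamma_k$ is to minimize $\Pi(\boldsymbol y)+F(\boldsymbol y)$ over $y_i\in A_i^k\cup\{\bot\}$, where
$$\Pi(\boldsymbol y)=\sum_{i:\,y_i=\bot}\pi_i,\qquad F(\boldsymbol y)=\sum_c\bar\theta_c(\boldsymbol y_c).$$

**Proposition 3.4.** *Assume C($\lambda$). Suppose that on priced problems the solver returns $\boldsymbol y$ with $\Pi(\boldsymbol y)+F(\boldsymbol y)\le\Pi(\boldsymbol y')+\beta F(\boldsymbol y')$ for all feasible $\boldsymbol y'$. In each round, use its $K$ answers as the candidates, replacing $\bot$ by the current value. Then the final assignment satisfies $E(\boldsymbol x)\le\beta\lambda\min(r,K)\,E^\star$.*

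The assumption holds whenever the solver has multiplicative bound $\beta$, in the sense of [7], on the priced problems.

## 4. Hard Instances

We now examine why the assumptions and the logarithmic loss are needed.

**Overlapping Moves.** Theorem 3.2 of [13] is stated without disjointness, but it does not hold in that generality. Take three binary variables on a path, with $\theta_i(0)=1$, $\theta_i(1)=0$, and a penalty of $4$ for unequal neighbors. Let $\gamma_1$ offer both values to $X_1$ and $X_2$, and only $0$ to $X_3$. Let $\gamma_2$ offer both values to $X_2$ and $X_3$, and only $0$ to $X_1$.

Every zero of every potential lies inside a move, and $\lambda=1$. The assignment $000$ has energy $3$ and is a local optimum, while $E^\star=0$. The proof in [13] passes to disjoint subsets, which need not preserve the hypothesis on zeros. Inequalities (4) and (5) in our appendix remain valid for overlapping moves.

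**Static Search.** Take $K$ independent binary variables with $\theta_i(0)=1$ and $\theta_i(1)=0$. Let $\gamma_k$ offer both values to $X_k$ and nothing to the other variables. The all-zero assignment has energy $K$, and its best expansion has energy $K-1$. If $\beta\ge K/(K-1)$, the solver may return the current assignment on every call, although $E^\star=0$. The original search therefore has no guarantee in this range.

**Arbitrary Black-Box Methods.** A *black-box method* is given the cliques, their weights, $K$, and an initial assignment. It can evaluate potentials on values it has seen, but it sees new values only in the solver's answers. It outputs an assignment of values it has seen. It may be adaptive and randomized, and its computation is unrestricted.

We allow fairly general calls. A *query* specifies a move $k$, multipliers $u_c\ge0$, and a *fallback* and a nonnegative price for each variable. The fallback is either $\bot$ or a value already seen for that variable. In a solution, each variable either takes a value in $A_i^k$ or pays its price and takes its fallback. The cost is the sum of the prices paid plus $\sum_cu_c\bar\theta_c$. A $\beta$-approximate solver returns a solution of cost at most $\beta$ times the minimum. These queries include the subproblems of [13] and all those of Section 3.

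**Theorem 4.1.** *Let $K\ge2$ and $\beta>K/(K-1)$. There is a constant $\lambda=\lambda(K,\beta)$ such that the following holds for infinitely many $n$. For every black-box method making at most $2^{(\log_2n)^{1.1}}$ queries, there are a pairwise energy on $n$ variables, $K$ moves satisfying C($\lambda$), and a $\beta$-approximate solver for which, with probability at least $1/2$, the output has positive energy and*
$$E(\boldsymbol x)\ge(\log_2n)^{1/8}\,E^\star .$$

These energies also satisfy the hypotheses of [13] with the same $\lambda$, so an exact solver would give the factor $2\lambda$. Their domains are superpolynomially large, with at most $K2^n$ values. The theorem is thus a bound on queries, and says nothing about algorithms that read the whole label space.

The construction hides a good assignment on a random partition of a graph with few cut edges. Each move contains the hidden value for about a $1/K$ fraction of the variables. We show that any fixed query can almost always be answered, within a factor slightly above $K/(K-1)$, without using that value.

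## 5. Discussion

Under the assumptions of [13], with disjoint moves, γ-expansion does not need an exact inner loop to give a guarantee. Any $\beta$-approximate solver yields the factor $O(\beta\lambda\log n)$, for cliques of any size.

Theorems 3.2 and 4.1 together describe the cost of inexactness. Fix $K$, $\beta$, $r\ge2$ and a sufficiently large $\lambda$. Consider integer potentials and black-box methods whose number of calls is polynomial in $n$, $m$ and $\log E_0$. The best worst-case factor is bounded if $\beta<K/(K-1)$. If $\beta>K/(K-1)$, it is $O(\log n)$ and, for infinitely many $n$, at least $(\log_2 n)^{1/8}$.

We have not determined the correct power of $\log n$, or whether a constant factor is possible at $\beta=K/(K-1)$. Our results are also purely theoretical. The number of clusterings in Lemma 3.1 is a worst-case bound, and it would be useful to learn whether a few suffice on vision problems.

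## A. Appendix

### A.1. Proof of Lemma 3.1

A *path* between two variables is a sequence of cliques in which consecutive cliques intersect, the first contains one variable, and the last contains the other. A variable is joined to itself by the empty path.

*Step 1: region growing.* Give the cliques lengths $\ell_c>0$, and put $D=\sum_cw_c\ell_c$. For any $\Delta>0$, we construct a clustering of cut weight at most $2LD/\Delta$ in which each variable has a path of length at most $\Delta$ to its center.

Consider the unclustered variables and the cliques lying entirely among them. Pick one of these variables as a center, and measure distances from it using these cliques. Let $a_c$ be the least distance of a variable of $c$, let $U_\rho$ be the ball of radius $\rho$, and set
$$f(\rho)=\frac Dn+\sum_cw_c\min\{\ell_c,\max(0,\rho-a_c)\}.$$
A clique cut by $U_\rho$ has $a_c\le\rho<a_c+\ell_c$. Hence the weight cut by $U_\rho$ is at most the right derivative of $f$ at $\rho$.

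Since $f(\Delta)/f(0)\le n+1\le e^L$, there is a $\rho\in[0,\Delta)$ at which this weight is at most
$$\frac L\Delta f(\rho)\le\frac L\Delta\Big(\frac Dn+\sum_{c:\ c\cap U_\rho\ne\emptyset}w_c\ell_c\Big).$$
There are at most $n$ distinct balls, so we can find one whose cut weight is at most the right-hand side. Make it a cluster, remove it together with the cliques that meet it, and repeat. Each clique is removed once and there are at most $n$ clusters. The total cut weight is therefore at most $2LD/\Delta$.

*Step 2: spreading the paths.* Start with $p_c=1$ for all $c$. In iteration $j$, apply Step 1 with $\ell_c=p_c/w_c$ and $\Delta=4LD/P$. The cut weight is at most $P/2$.

Choose a shortest path from each variable to its center. Let $\mathrm{load}^j_c$ be the sum of $\pi_i$ over the variables whose path uses $c$, and put $\mu^j_c=\mathrm{load}^j_c/(4Lw_c)$. Then
$$\sum_cp_c\mu_c^j=\frac1{4L}\sum_c\ell_c\,\mathrm{load}_c^j\le\frac{P\Delta}{4L}=D=\sum_cp_c .$$
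Set $s_j=1/\max(1,\max_c\mu^j_c)$, and multiply each $p_c$ by $1+s_j\mu_c^j$. Stop once $S=\sum_js_j$ is at least $\lceil\ln m\rceil+1$.

Iteration $j$ multiplies $\sum_cp_c$ by at most $1+s_j$. Since $1+a\ge2^a$ on $[0,1]$, the final values satisfy
$$2^{\sum_js_j\mu_c^j}\le p_c\le me^S\le e^{2S}\le2^{3S}.$$
So if iteration $j$ is drawn with probability $s_j/S$, the expected load of $c$ is at most $12Lw_c$. Each iteration either has $s_j=1$ or doubles some $p_c$. There are therefore at most $S+3mS=O(m\log2m)$ iterations.

Finally, if $\sigma_i\ne\sigma_{z(i)}$, the path of $i$ contains a clique on which $\sigma$ is not constant. The sum in the lemma is thus at most the total load on such cliques. The expectation of this load is at most $12L\,B(\sigma)$. □

### A.2. Proofs of the Upper Bounds

**Proof of Theorem 3.2.** Let $\boldsymbol x^\star$ be optimal, and choose $\sigma$ with $x_i^\star\in A_i^{\sigma_i}$ for all $i$. Write
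$$I=\sum_{c:\,|\sigma(c)|=1}\theta_c(\boldsymbol x^\star_c),\qquad B=B(\sigma),\qquad s=\min(r,K).$$
Let $\boldsymbol x$ be the current assignment and $\boldsymbol x'$ the best candidate of the round. Let $\boldsymbol x^k$ agree with $\boldsymbol x^\star$ where $\sigma_i=k$, and with $\boldsymbol x$ elsewhere. It is a $\gamma_k$-expansion of $\boldsymbol x$, and for every $U$,
$$E_U(\boldsymbol x^k)\le\sum_{\substack{c\subseteq U\\ \sigma(c)=\{k\}}}\theta_c(\boldsymbol x_c^\star)+\sum_{\substack{c\subseteq U\\ k\in\sigma(c),\ |\sigma(c)|>1}}w_c+\sum_{\substack{i\in U\\ \sigma_i\ne k}}\pi_i. \tag{3}$$
Indeed, a clique $c\subseteq U$ missing from the first two sums has $k\notin\sigma(c)$. It keeps its current cost, which is part of the charge of a variable in the third sum.

Take $U=V$ and average (3) over $k$. A clique appears in the second sum for at most $s$ values of $k$, and a variable appears in the third for exactly $K-1$ values. Step 1 of the round therefore gives
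$$E(\boldsymbol x')\le\frac{\beta(K-1)}KE(\boldsymbol x)+\frac\beta K(I+sB). \tag{4}$$

Next, take the clustering that Lemma 3.1 provides for $\sigma$. For a part $U$ with center $z$, apply (3) with $k=\sigma_z$. Summed over the parts, the right-hand sides total at most $I+B+12LB$. The answers kept in step 2 cost at most $\beta$ times this amount. The cliques not contained in a part cost at most the cut weight, which is at most $E(\boldsymbol x)/2$. Hence
$$E(\boldsymbol x')\le\tfrac12E(\boldsymbol x)+\beta\big(I+(1+12L)B\big). \tag{5}$$

So far we have used only that the moves are covering. Condition C($\lambda$) gives $I+bB\le b\lambda E^\star$ for every $b\ge1$. Also $1+12L\le13L$. Thus (5) and (4) each imply an inequality
$$E(\boldsymbol x')\le aE(\boldsymbol x)+(1-a)Z.$$
For (5), $a=1/2$ and $Z$ is the right-hand side of (1). For (4), when $\beta<K/(K-1)$, we have $a=\beta(K-1)/K<1$ and $Z$ is the right-hand side of (2).

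At termination, either $E(\boldsymbol x)=0$ or $E(\boldsymbol x)\le E(\boldsymbol x')$, and in both cases $E(\boldsymbol x)\le Z$. By induction, the energy after $t$ rounds is at most $Z+a^tE_0$. □

**Proof of Corollary 3.3.** We use the decomposition theorem of Klein, Plotkin and Rao [15]; see also [8]. Given an $H$-minor-free graph with edge weights $w$, lengths $\ell$, and $\Delta>0$, it finds in polynomial time a partition of cut weight at most $C_H\sum_ew_e\ell_e/\Delta$. Any two vertices in one part are at distance at most $\Delta$ in the graph.

Use this in place of Step 1 in Section A.1, with arbitrary centers. Step 2 never requires a path to stay inside its cluster. All subsequent arguments therefore hold with $L$ replaced by $\max(1,C_H/2)$. □

**Proof of Proposition 3.4.** Replacing each $\bot$ in $\boldsymbol y$ by the current value gives energy at most $\Pi(\boldsymbol y)+F(\boldsymbol y)$. Here $\Pi$ pays for the cliques whose arguments are all $\bot$, and $F$ bounds the others.

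With the notation of the proof of Theorem 3.2, let $\boldsymbol y^k$ agree with $\boldsymbol x^\star$ where $\sigma_i=k$, and equal $\bot$ elsewhere. Then
$$\sum_k\Pi(\boldsymbol y^k)=(K-1)E(\boldsymbol x),\qquad\sum_kF(\boldsymbol y^k)\le I+sB\le s\lambda E^\star.$$
The best candidate thus has energy at most $(1-1/K)E(\boldsymbol x)+\beta s\lambda E^\star/K$. At termination, this gives $E(\boldsymbol x)\le\beta s\lambda E^\star$. □

### A.3. A Graph with an Unpredictable Partition

**Lemma A.1.** *There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$ and $\eta'\in(1/K,1)$ there is $\kappa>0$ such that, for each integer $d\ge4$, there are a regular graph on $n$ vertices and a random partition $S_1,\dots,S_K$ of its vertices satisfying the following, with $\delta=2^{-2^d}$.*

*(i) $2^d\le\log_2n\le2^{3.61d}$.*

*(ii) Every partition into sets of size at most $\delta n$ cuts at least a $c_0$ fraction of the edges.*

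*(iii) The expected fraction of edges cut by $S_1,\dots,S_K$ is at most $K^22^{-d/2}$.*

*(iv) For every $k$ and every fixed vertex set $W$ with $|W|>\delta n$,*
$$\Pr\big[\,|S_k\cap W|\ge\eta'|W|\,\big]\le\exp(-\kappa16^d).$$

The graph and the argument for (ii) are due to Barak et al. [2]. We include the argument to fix the parameters.

**Proof.** Put $N=2^{5d}$ and $q=2^d$. The vertices are the functions $\mathbb F_2^{5d}\to\mathbb F_2$ of degree at most $d$. Two are adjacent if they differ by the indicator of an affine subspace of dimension $4d$. To a vertex $i$ we associate the sign vector $v_i=((-1)^{i(a)})_a\in\{\pm1\}^N$.

The dual of this Reed–Muller code consists of the functions of degree at most $4d-1$, and has minimum distance $2^{d+1}$. Hence, for uniform $i$, any $q$ coordinates of $v_i$ are independent uniform signs.

*(i)* This independence gives $n\ge2^q$. The entropy bound on binomial sums gives
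$$\log_2n=\sum_{j\le d}\binom{5d}j\le(5^5/4^4)^d\le2^{3.61d}.$$

*(ii)* The eigenfunctions of the random walk are the characters $\chi_f(i)=(-1)^{\sum_af(a)i(a)}$, where $f:\mathbb F_2^{5d}\to\mathbb F_2$ is taken modulo the dual code. The eigenvalue of $\chi_f$ is $1-2R(f)$, where $R(f)$ is the probability that $f$ has odd sum on a uniformly random affine subspace of dimension $4d$.

Call the Hamming distance from $f$ to the dual code the *order* of $\chi_f$. A character of order $j$ is a product of $j$ coordinates of $v_i$. The testing theorem of Bhattacharyya et al. [3, Theorem 1], applied with degree $4d-1$, states that a character of order $j$ has
$$R(f)\ge\min\{2^{4d-1}j/N,\ \epsilon_1\},$$
where $\epsilon_1>0$ is absolute. Put $c_0=\min(1/8,\epsilon_1)$. Characters of order above $q/4$ then have eigenvalue at most $1-2c_0$.

Let $W$ have density $\mu\le\delta$, and let $g$ be the projection of $1_W$ onto the characters of order at most $q/4$. Norms and inner products use the uniform measure. Bonami's inequality [20, Chapter 9] states that a polynomial of degree $j$ in independent signs has $4$-norm at most $3^{j/2}$ times its $2$-norm. By $q$-wise independence, it applies to $g$ with $j=q/4$. Hölder's inequality now gives
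$$\|g\|_2^2=\langle1_W,g\rangle\le\mu^{3/4}3^{q/8}\|g\|_2 .$$
Therefore
$$\|g\|_2^2\le3^{q/4}\mu^{3/2}\le(3/4)^{q/4}\mu\le\mu/2 .$$
At least $\mu/2$ of the squared norm of $1_W$ thus lies on eigenvalues at most $1-2c_0$. A random directed edge consequently starts in $W$ and ends outside it with probability at least $c_0\mu$. Summing over the parts proves (ii).

*(iii)* Draw independent standard Gaussian vectors $G_1,\dots,G_K\in\mathbb R^N$. Put $i$ in $S_k$ if $k$ maximizes $\langle G_k,v_i\rangle$; ties have probability zero.

Adjacent vectors $v_i,v_j$ differ in a $2^{-d}$ fraction of their coordinates, so their angle is at most $\pi2^{-d/2}$. If $i$ and $j$ lie in different parts, then a hyperplane normal to some $G_k-G_{k'}$ separates $v_i$ from $v_j$. For each pair $k\ne k'$, this has probability equal to the angle divided by $\pi$. A union bound proves (iii).

*(iv)* For each $i$, the vector $Z_i=(\langle G_l,v_i\rangle/\sqrt N)_{l=1}^K$ is a standard Gaussian in $\mathbb R^K$. Let $C$ be the closed cone on which coordinate $k$ is largest. It has Gaussian measure $1/K$. Define
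$$\phi(z)=\max\{0,1-b\,\mathrm{dist}(z,C)\}.$$
By dominated convergence, we can choose $b=b(K,\eta')$ so that the Gaussian mean $\eta''$ of $\phi$ is below $\eta'$. The function
$$\Phi(G_1,\dots,G_K)=\frac1{|W|}\sum_{i\in W}\phi(Z_i)$$
has mean $\eta''$ and is at least $|S_k\cap W|/|W|$.

We bound its Lipschitz constant. For $h\in\mathbb R^N$, Khintchine's inequality and $q$-wise independence give $\mathbb E_i\langle h,v_i\rangle^q\le q^{q/2}\|h\|^q$, with the Euclidean norm on $h$. Hence
$$\frac1{|W|}\sum_{i\in W}|\langle h,v_i\rangle|\le\big(\delta^{-1}\,\mathbb E_i\langle h,v_i\rangle^q\big)^{1/q}\le2\sqrt q\,\|h\|.$$
Changing each $G_l$ by $h_l$ therefore changes $\Phi$ by at most $2b\sqrt{q/N}\sum_l\|h_l\|$. So $\Phi$ is $M$-Lipschitz on $\mathbb R^{KN}$, with $M^2=4b^2K/16^d$.

Gaussian concentration [10] states that an $M$-Lipschitz function exceeds its mean by $t$ or more with probability at most $\exp(-t^2/2M^2)$. This proves (iv) with $\kappa=(\eta'-\eta'')^2/(8b^2K)$. □

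### A.4. Proof of Theorem 4.1

Since $\beta>K/(K-1)$, we can choose $\eta',\eta$ and an integer $\lambda\ge1$ with
$$\frac1K<\eta'<\eta<1-\frac1\beta,\qquad\frac{1+2/\lambda}{1-\eta}\le\beta. \tag{6}$$
Take the graph and the random partition $S=(S_1,\dots,S_K)$ of Lemma A.1, for large $d$.

*The energy.* There is one variable for each vertex. The set $A_i^k$ contains an *ordinary* value $(k,W)$ for every vertex set $W\ni i$ with $|W|\le\delta n$. If $i\in S_k$, it also contains a *hidden* value $h_k$. The domain of $X_i$ is the union of its $K$ sets. The initial assignment is $x_i=(1,\{i\})$, which is available because $\delta n\ge1$.

There are no unary terms. An edge costs $0$ if its values are equal, $1$ if they are distinct ordinary values, and $\lambda$ otherwise. Thus $w_e=\lambda$ for each edge, and C($\lambda$) holds, as do the hypotheses of [13].

*The solver.* Call a query *ordinary* if none of its fallbacks is hidden. For such a query $Q$, fix a cheapest solution $\boldsymbol y^0(Q)$ among those that use no hidden value. Neither this solution nor its cost $C_0(Q)$ depends on $S$.

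Say that $Q$ *leaks* if its true minimum cost is below $C_0(Q)/\beta$. The solver returns $\boldsymbol y^0(Q)$ on ordinary queries that do not leak, and an optimal solution on all other queries. It is $\beta$-approximate for every $S$.

**Claim.** *A fixed ordinary query leaks with probability at most $\exp(-\kappa16^d)/(\eta-\eta')$.*

*Proof of the claim.* Let $Q$ use move $k$, and suppose that it leaks with positive probability. Draw $S$ conditioned on a leak, and let $\boldsymbol y$ be an optimal solution for that $S$. Its expected cost $\bar C$ satisfies $\beta\bar C<C_0(Q)$.

Each $y_i$ has one of three *types*: $\bot$, hidden, or ordinary. Let $o_i$, $t_i$ and $g_i$ be their respective probabilities, and set
$$W=\{i:t_i>\eta\}.$$
We show that $|W|>\delta n$. Suppose otherwise. Then $(k,W)\in A_i^k$ for every $i\in W$, and we can build a solution without hidden values as follows.

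Draw $\tau$ uniformly from $(0,1-\eta)$. Independently, draw independent copies $\boldsymbol y^1,\boldsymbol y^2,\dots$ of $\boldsymbol y$. For each variable $i$:

1. If $\tau<o_i$, choose $\bot$.
2. If $\tau>1-t_i$, choose $(k,W)$. This is allowed because $t_i>1-\tau>\eta$.
3. Otherwise, make the same choice as in the first copy in which $i$ is ordinary.

Cases 1 and 2 are exclusive, since $o_i+t_i\le1$. Case 3 has probability at most $g_i/(1-\eta)$, so the required copy exists almost surely. In that case the choice has the law of $y_i$ conditioned on being ordinary. Case 1 has probability at most $o_i/(1-\eta)$. Whether the fallback is $\bot$ or ordinary, the expected price paid is therefore at most $1/(1-\eta)$ times that paid by $\boldsymbol y$.

Now fix an edge $e=ij$. Let $a$ be the probability that $y_i$ and $y_j$ have different types, and $b$ the probability that they are distinct ordinary values. The only hidden value available in $Q$ is $h_k$, so
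$$\mathbb E\,\bar\theta_e(\boldsymbol y_e)=\lambda a+b.$$
In the new solution, the edge can have positive cost in only three ways.

- Exactly one endpoint is in case 1. This costs $\lambda$, and has probability at most $|o_i-o_j|/(1-\eta)\le a/(1-\eta)$.
- Neither endpoint is in case 1, and exactly one is in case 2. This costs at most $1$, and has probability at most $|t_i-t_j|/(1-\eta)\le a/(1-\eta)$.
- Both endpoints are in case 3 and receive different values. This costs $1$.

For the last event we may assume $g_i>0$. Consider the first copy in which at least one of $i,j$ is ordinary. If both have the same ordinary value there, they receive that value. The probability that they do not is at most $(a+b)/g_i$. The copies are independent of $\tau$, so the last event has probability at most $(a+b)/(1-\eta)$.

The expected value of $\bar\theta_e$ in the new solution is thus at most
$$\frac{(\lambda+2)a+b}{1-\eta}\le\beta(\lambda a+b),$$
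by (6). Multiply by $u_e$, sum over the edges, and add the prices. The new solution uses no hidden value and has expected cost at most $\beta\bar C<C_0(Q)$. This contradicts the definition of $C_0(Q)$. Hence $|W|>\delta n$.

A variable can take the value $h_k$ only if it lies in $S_k$. Conditioned on a leak, the mean of $|S_k\cap W|/|W|$ therefore exceeds $\eta$. This ratio is at most $1$, so it is at least $\eta'$ with conditional probability at least $\eta-\eta'$. The set $W$ is determined by $Q$ and the law of $S$, so Lemma A.1(iv) applies to it and gives
$$(\eta-\eta')\Pr[Q\text{ leaks}]\le\exp(-\kappa16^d).$$
This proves the claim.

*Completing the proof.* Fix the random choices of the method, and run it, up to its query budget, with every query $Q$ answered by $\boldsymbol y^0(Q)$. This produces a sequence of ordinary queries that does not depend on $S$. If none of them leaks, the real run is identical.

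By Lemma A.1(i), $(\log_2n)^{1.1}\le2^{3.98d}=o(16^d)$. The claim and a union bound show that, with probability $1-o(1)$, no query leaks. The output then uses only ordinary values. Each ordinary value is available to at most $\delta n$ variables. By Lemma A.1(ii), the output has energy at least $c_0m$, where $m$ is the number of edges.

On the other hand, assigning $h_k$ throughout $S_k$, for every $k$, costs $\lambda$ for each edge cut by $S$. By Lemma A.1(iii) and Markov's inequality, $E^\star\le\lambda2^{-0.48d}m$ with probability $1-o(1)$. When both events occur and $d$ is large,
$$E(\boldsymbol x)\ge\frac{c_0}\lambda2^{0.48d}E^\star\ge2^{0.46d}E^\star\ge(\log_2n)^{1/8}E^\star.$$
The error probabilities are uniform over all methods. Averaging over the method's random choices gives a fixed $S$ for which the conclusion holds with probability at least $1/2$. □
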